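# Near-Optimal Online Node Classification for the Frontier Size on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frontier of a graph labeling is the set of vertices that have a neighbor with a different label. In this paper we determine, for every graph and every $b$, how many online mistakes are needed to learn a labeling with at most $b$ frontier vertices, up to a factor of $O(\log n\log(b+2))$. The upper bound is achieved by a deterministic polynomial-time algorithm that is not told $b$. The lower bound holds even for randomized algorithms that know $b$ and have unlimited running time. Both bounds use exactly the same $b$, although raising $b$ by one can raise the optimum from $O(\log n)$ to $\Omega(\sqrt n)$. The results hold for any number of labels, and for cuts in arbitrary hypergraphs.

## 1 Introduction

In online node classification, an algorithm is given a graph on $n$ vertices with a hidden labeling. The vertices are presented one at a time, and the algorithm must guess each label before seeing it. Learning is possible only if the labeling agrees with the graph in some sense. The usual measure of disagreement, going back to Blum and Chawla [2], is the cut size: the number of edges whose endpoints have different labels.

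In a dense network, a small group of vertices can be responsible for a huge cut. Brautbar [3] therefore proposed to count the vertices that touch the cut. This count is the *frontier size*. He showed that the Majority algorithm makes at most $\mathrm{FrontierSize}(f)+\alpha$ mistakes on a labeling $f$, where $\alpha$ is the independence number. Geri and Ozery [9] review this bound, together with the optimality of Majority on cliques, and analyze a randomized variant. These works lead to the question that we answer here: is there an efficient algorithm that is nearly optimal, for the frontier size, on *every* graph?

Much is known for measures based on edges. Cesa-Bianchi, Gentile and Vitale [4] gave an optimal algorithm for trees. Cesa-Bianchi, Gentile, Vitale and Zappella [5] proved nearly matching bounds in terms of the expected cut size in a random spanning tree. Other algorithms exploit clusters [10, 12]. For the frontier size, the guarantees that we know of are at least linear in it. A spanning tree has at most $\mathrm{FrontierSize}(f)$ cut edges, so the method of [11] makes $O((1+\mathrm{FrontierSize}(f))\log n)$ mistakes on a connected graph. Sokolov et al. [16] obtain $1+\mathrm{FrontierSize}(f)$ when the algorithm chooses the order. On a given graph, such bounds can exceed the optimum by a polynomial factor. The Halving algorithm [14] is within $O(\log n)$ of the optimum, but it takes a vote among possibly exponentially many labelings.

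We give a deterministic polynomial-time algorithm that makes

$$O\big(\mathrm{OPT}(b)\cdot\log n\cdot\log(b+2)\big)$$

mistakes on every graph and every labeling with frontier size at most $b$. Here $\mathrm{OPT}(b)$ is the best guarantee that any algorithm can offer for that graph and that $b$. To our knowledge, no polynomial-time algorithm was known to come within a polylogarithmic factor of it.

Section 2 restates the problem in terms of hypergraphs and gives the lower bound. Section 3 presents and analyzes the algorithm, and compares it with earlier ones. Section 4 lists the questions that remain open.

## 2 The Frontier Problem

### 2.1 Definition

Let $H=(V,\mathcal E)$ be a hypergraph, possibly with repeated hyperedges, and let $n=\max\{|V|,|\mathcal E|,2\}$. A labeling is a function $f:V\to K$, where $|K|\ge2$. We write $\delta(f)$ for the set of hyperedges on which $f$ is not constant. For $S\subseteq V$, we write $\delta(S)$ for the set of hyperedges that meet both $S$ and $V\setminus S$. All logarithms are to base 2.

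Given a graph $G$, let $H_G$ have one hyperedge $N[v]$ for each vertex $v$, consisting of $v$ and its neighbors. A vertex $v$ is in the frontier exactly when $f$ is not constant on $N[v]$. Hence, in $H_G$,

$$|\delta(f)|=\mathrm{FrontierSize}(f).$$

From now on we work with an arbitrary hypergraph $H$, which is known to the algorithm. Distinct vertices are presented in an arbitrary order. The algorithm predicts the label of each one and is then shown its true label. We denote by $Q$ the set of presented vertices, which we assume is nonempty.

**Definition 1.** $\mathrm{OPT}(b)$ is the smallest expected number of mistakes that an algorithm can guarantee for all sequences of vertices and all labelings with $|\delta(f)|\le b$. The algorithm may be randomized, may depend on $b$, and has no time limit. The labeling and the sequence are fixed in advance.

**Definition 2.** $p_Q(b)$ is the largest number of connected components meeting $Q$ that can be obtained by deleting at most $b$ hyperedges from $H$. We write $p(b)=p_V(b)$.

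### 2.2 Lower Bound

The lower bound is a standard shattering argument.

**Theorem 1.** Fix a sequence of vertices, and let $Q$ be its set of vertices. For every randomized algorithm there is a labeling with $|\delta(f)|\le b$ on which the expected number of mistakes is at least $p_Q(b)/2$. In particular, $\mathrm{OPT}(b)\ge p(b)/2$.

*Proof.* Delete at most $b$ hyperedges so that $p_Q(b)$ components meet $Q$. Give each component one of two fixed labels, independently and uniformly at random. Only deleted hyperedges can belong to $\delta(f)$. The algorithm errs with probability at least $1/2$ on the first presented vertex of each component. So some outcome of the labeling forces the claimed number of mistakes. □

The next example shows what is required of a matching upper bound.

**Example 1.** Take $q\ge2$ cliques of size $2q+1$. In each clique, mark disjoint *left* and *right* sets of $q$ vertices. For $i<q$, join every right vertex of clique $i$ to every left vertex of clique $i+1$. The resulting graph $G$ has $n=\Theta(q^2)$ vertices.

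A binary labeling with frontier size at most $2q$ is constant on each clique and changes at most once along the chain. No three vertices can be labeled in all eight ways, so $p(2q)=2$ in $H_G$. There are $2q$ such labelings, so for two labels Halving gives $\mathrm{OPT}(2q)=O(\log n)$.

However, deleting $N[v]$ for all $v$ in the first clique isolates $q+1$ vertices. Thus $\mathrm{OPT}(2q+1)=\Omega(\sqrt n)$.

An algorithm that competes with $\mathrm{OPT}(b)$ therefore cannot afford to lose anything in the budget $b$. Nor can it expect to compute $p$. Chekuri and Li [6] showed that, under the Exponential Time Hypothesis, the least number of hyperedges whose deletion leaves a given number of components is hard to approximate within an almost polynomial factor.

## 3 The Online Algorithm

In Sections 3.1 and 3.2 the labels are $1$ and $-1$, and the algorithm is given integers $0\le b\le n$ and $d\ge1$ such that

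$$|\delta(f)|\le b\qquad\text{and}\qquad p_Q(b)\le d. \tag{1}$$

These assumptions are removed in Section 3.3.

### 3.1 The Path Majority Algorithm

A *path* is a sequence $x_0,e_1,x_1,\dots,e_r,x_r$ of distinct vertices and distinct hyperedges, with $x_{i-1},x_i\in e_i$. We allow $r=0$. Paths are *disjoint* if they share no hyperedge. In particular, a family of disjoint paths may contain several copies of a path with $r=0$. Given lengths $\ell(e)$, the length of a path is $\sum_i\ell(e_i)$, and distances are defined accordingly.

The algorithm has two prediction rules. The first takes a majority vote over short paths to labeled vertices, and doubles the lengths along these paths. This type of update comes from Winnow [14] and from the online cut algorithms of Alon et al. [1]. A connection between routing and mistake bounds also appears in [8]. By itself, doubling can make many more than $b$ hyperedges long, which is too wasteful in view of Example 1.

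The second rule is the main new ingredient. It uses mistakes to collect evidence that a long hyperedge really belongs to $\delta(f)$. The evidence consists of disjoint paths that reach the hyperedge from both labels. We will see that mistakes which yield little evidence can be separated from one another by deleting at most $b$ hyperedges.

The algorithm works in phases. Each phase has a set $D\subseteq\mathcal E$, which is its estimate of $\delta(f)$, and a real number $\kappa$, which bounds the error of this estimate. Initially $D=\emptyset$ and $\kappa=b$. A phase maintains the following data, all of which are reset when it starts.

- **Lengths.** Initially $\ell(e)=\infty$ for $e\in D$, and $\ell(e)=1/n$ otherwise. A hyperedge is *heavy* if $\ell(e)>1$, and *light* otherwise.
- **Stored vertices.** These form a set $X$ of vertices with known labels, initially empty.
- **Slots.** Every heavy hyperedge $e$ has four *$a$-slots* for each $a\in\{1,-1\}$, initially empty. An $a$-slot can hold one path from a stored vertex with label $a$ to a vertex of $e$. A heavy hyperedge is *confirmed* while all eight of its slots are full. We denote the set of confirmed hyperedges by $C$.

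**The Path Majority Algorithm**

*Input:* the data of the current phase, with $\kappa\ge1$, and a new vertex $v$.

1. While there is a path of length at most 3 from $v$ to some $u\in X$, choose one, record a *vote* for $f(u)$, and double the length of every hyperedge on the path. Then empty every slot whose path has length greater than 2.
2. If there were more than $\theta=\dfrac{\kappa}{1000(d+1)}$ votes, predict a label that received at least half of them.
3. Otherwise, for each $a\in\{1,-1\}$, find a largest family $P_a$ of disjoint paths that start at $v$, use only light hyperedges, and satisfy the following condition. Each path either ends in $X$, or is assigned its own empty $a$-slot, at a hyperedge that contains its last vertex. Call a path of $P_a$ *short* if its length is at most 1, and *long* otherwise. Let $g_a$ be the number of short paths in $P_a$. Predict a label $a$ that **minimizes** $g_a$.
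4. Receive $f(v)$. If the prediction was correct, undo step 1. If it was wrong, keep the changes of step 1. If it was wrong and was made in step 3, also add $v$ to $X$ and put the short paths of $P_{f(v)}$ into their assigned slots.
5. If $|C|\ge b-\kappa/4$, end the phase, and set $D\leftarrow C$ and $\kappa\leftarrow\kappa/2$.

Once $\kappa<1$, the algorithm is in its *final stage*. It predicts the label of a previously presented vertex in the same component of $H-D$, or $1$ if there is none.

After step 1, the distance from $v$ to $X$ exceeds 3. So every short path has an assigned slot, and step 4 is well defined. Only mistakes change the data. In the analysis we therefore ignore the rounds with correct predictions, and lengths never decrease within a phase. A mistake is a *vote mistake* if it was made in step 2, and a *slot mistake* if it was made in step 3.

Let $L=\lceil\log(6n)\rceil\ge4$. A length is doubled only when it is at most 3, so each hyperedge is doubled at most $L$ times in a phase. In particular, step 1 has at most $nL$ iterations.

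### 3.2 The Mistake Bound

We first show that step 3 is efficient, and that it provides a cut around $v$.

**Lemma 1.** The families in step 3 can be computed in polynomial time. Moreover, there is a set $S_v\subseteq V\setminus X$ containing $v$ such that, at the time of step 3,

$$|\delta(S_v)\setminus C|\le|P_1|+|P_{-1}|.$$

*Proof.* Fix $a$. We use the usual flow network of a hypergraph [13], with source $v$ and a new sink. Its nodes include $V$, and it has the following arcs.

- For each light hyperedge $e$, there is an arc $e'\to e''$ of capacity 1. For each $x\in e$, there are arcs $x\to e'$ and $e''\to x$ of infinite capacity.
- For each empty $a$-slot $s$ of a heavy hyperedge $e$, there is an arc of capacity 1 from a node $s$ to the sink. For each $x\in e$, there is an arc $x\to s$ of infinite capacity.
- Each vertex of $X$ has an arc of infinite capacity to the sink.

Since $v\notin X$, the maximum flow is finite. Every family allowed in step 3 gives a flow whose value is its size. Conversely, decomposing an integral maximum flow into simple paths gives an allowed family. Hence $P_a$ is found by one maximum flow computation, and there is a cut of capacity $|P_a|$.

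Let $S^a$ be the set of vertices of $V$ on the source side of this cut. Then $v\in S^a$ and $S^a\cap X=\emptyset$. No infinite arc is cut. So every light hyperedge in $\delta(S^a)$ contributes a unit arc to the cut, and so does every heavy hyperedge that meets $S^a$ and has an empty $a$-slot.

Take $S_v=S^1\cap S^{-1}$. A light hyperedge in $\delta(S_v)$ belongs to $\delta(S^1)$ or to $\delta(S^{-1})$. An unconfirmed heavy hyperedge in $\delta(S_v)$ meets both sets and has an empty slot. In either case, the hyperedge contributes to one of the two cuts. □

Next we show that the estimate $D$ converges to $\delta(f)$.

**Lemma 2.** Every phase, as well as the final stage, satisfies

$$|\delta(f)\setminus D|\le\kappa\qquad\text{and}\qquad|D\setminus\delta(f)|\le\kappa/2. \tag{2}$$

The paths held in slots at any one time are disjoint. A phase can end only if $\kappa\ge2(b-|\delta(f)|)$.

*Proof.* We begin with disjointness. The paths inserted in one round are disjoint from each other, and each has length at most 1. Every older path that survives step 1 has length at most 2 and starts at a previously stored vertex. If a new path shared a hyperedge with an older one, then $v$ would be within distance 3 of that vertex. This is impossible after step 1.

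Clearly (2) holds for $D=\emptyset$ and $\kappa=b$. Assume that it holds in some phase, and consider a hyperedge $e\in C\setminus\delta(f)$. All vertices of $e$ have the same label $a$. Each of the four paths in its $(-a)$-slots therefore contains a hyperedge of $\delta(f)$. This hyperedge has finite length, so it is not in $D$. By disjointness,

$$|C\setminus\delta(f)|\le\tfrac14|\delta(f)\setminus D|\le\kappa/4 .$$

When the phase ends we have $|C|\ge b-\kappa/4$, and hence $|C\cap\delta(f)|\ge b-\kappa/2$. This proves the last claim of the lemma. Since $|\delta(f)|\le b$, it also gives $|\delta(f)\setminus C|\le\kappa/2$. Thus (2) holds after step 5. □

We now bound the number of mistakes in a single phase. Put

$$W=1000L,\qquad M=W(d+1),\qquad Z=10\kappa L,$$

so that $\theta M=\kappa L$. The *initial part* of a phase consists of its rounds up to and including its $M$-th slot mistake. If there are fewer than $M$ slot mistakes, the initial part is the whole phase.

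**Lemma 3.** In the initial part of a phase:

(a) there are at most $2M$ vote mistakes;

(b) at most $Z$ hyperedges outside $D$ become heavy;

(c) at most $Z$ paths are removed from slots;

(d) the families $P_1$ and $P_{-1}$ of all the slot mistakes contain at most $2Z$ long paths in total.

*Proof.* A vote for the wrong label comes from a path of finite length whose ends have different labels. It therefore doubles a hyperedge of $\delta(f)\setminus D$. By (2), there are at most $\kappa L$ such votes. In a vote mistake, at least half of the votes are wrong, so the vote mistakes have at most $2\kappa L$ votes in total. Each has more than $\theta$ votes, which proves (a).

The slot mistakes have at most $\theta M=\kappa L$ votes in total. The total length outside $D$ is initially at most 1, and each vote adds at most 3 to it. Let $\ell^*$ denote the lengths at the end of the initial part. Then

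$$\sum_{e\notin D}\ell^*(e)\le1+9\kappa L\le Z. \tag{3}$$

This proves (b).

A removed path gained more than 1 in length while it was held. The held paths are disjoint, so each increase in the length of a hyperedge affects at most one of them. Thus (c) also follows from (3).

To prove (d), consider a slot mistake on $v$. Let $B_v$ be the set of hyperedges that were light in step 3 of that round and contain a vertex at $\ell^*$-distance at most 1 from $v$. The sets $B_v$ are pairwise disjoint. Indeed, suppose that $e\in B_u\cap B_v$, where $u$ was stored before $v$. In step 3 of the round of $v$, all lengths were at most their values in $\ell^*$, and $e$ was light. The distance between $u$ and $v$ was then at most $1+1+1=3$, contrary to step 1.

Every long path from $v$ has $\ell^*$-length greater than 1. Take its shortest prefix with this property. Each hyperedge of the prefix is entered at a vertex within $\ell^*$-distance 1 of $v$, so it belongs to $B_v$. Since the paths of $P_a$ are disjoint, at most $\sum_{e\in B_v}\ell^*(e)$ of them are long. Summing over $v$ and the two values of $a$, and using (3), gives (d). □

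**Lemma 4.** The algorithm makes at most $3M$ mistakes in each phase.

*Proof.* By Lemma 3(a), it suffices to show that a phase cannot continue after its $M$-th slot mistake. Suppose that it does.

Divide the initial part into $W$ consecutive blocks, where block $i$ ends with slot mistake number $i(d+1)$. Let $C_i$ be the confirmed set at the end of block $i$, and let $\Delta_i=b-|C_i|$. Since the phase has not ended,

$$\Delta_i>\kappa/4\qquad(1\le i\le W). \tag{4}$$

Let $I_i$ and $R_i$ be the numbers of paths inserted into slots and removed from slots during block $i$. Let $J_i$ be the number of long paths in the families of its slot mistakes.

We first show that every block makes progress. Let $Y$ be the union of the sets $\delta(S_v)$ from Lemma 1, over the $d+1$ slot mistakes $v$ of block $i$. Each $S_v$ is a union of components of $H-Y$. It contains $v$ and none of the vertices stored before $v$. So these $d+1$ vertices of $Q$ lie in different components of $H-Y$, and (1) implies $|Y|>b$.

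On the other hand, a hyperedge that was confirmed at some time during the block either belongs to $C_i$ or lost a path during the block. There are at most $|C_i|+R_i$ such hyperedges. By Lemma 1, the number of other hyperedges in $Y$ is at most the sum of $|P_1|+|P_{-1}|$ over the slot mistakes of the block. In each of these mistakes, the prediction rule gives $g_1+g_{-1}\le2g_{f(v)}$, and exactly $g_{f(v)}$ paths are inserted. Hence the sum is at most $2I_i+J_i$. It follows that $b<|C_i|+R_i+2I_i+J_i$, that is,

$$\Delta_i<2I_i+R_i+J_i. \tag{5}$$

We next bound the progress that can be made after block $i$. At the end of that block, at least $8|C_i|$ slots are full. By Lemma 3(b), there are at most $8(|D|+Z)$ slots at the end of the initial part. By (1) and (2), $|D|\le b+\kappa/2$. Together with Lemma 3(c), this gives

$$\sum_{j>i}I_j\le8(b+\kappa/2+Z)-8|C_i|+Z\le8\Delta_i+10Z .$$

Let $T_i=\sum_{j=i+1}^W\Delta_j$. Summing (5) over $j>i$, and using Lemma 3(c) and (d), we get

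$$T_i\le16\Delta_i+23Z. \tag{6}$$

In particular, $T_1-23Z\le16b\le16n$. For $i\ge2$, substituting $\Delta_i=T_{i-1}-T_i$ in (6) gives

$$T_i-23Z\le\tfrac{16}{17}\,(T_{i-1}-23Z).$$

Take $i=1+12(L+2)$, which is at most $19L$. Since $(16/17)^{12}<1/2$,

$$T_i\le23Z+\frac{16n}{2^{L+2}}<230\kappa L+1\le231\kappa L .$$

But (4) gives $T_i>(W-i)\kappa/4\ge981\kappa L/4>245\kappa L$. This is a contradiction. □

**Theorem 2.** Assume (1), and let $\varphi=|\delta(f)|$. The Path Majority algorithm runs in polynomial time, and its number of mistakes is at most

$$3000(d+1)L\left(2+\log\frac{b+1}{b-\varphi+1}\right)+d .$$

*Proof.* The phases have $\kappa=b,\,b/2,\,b/4,\dots$, always with $\kappa\ge1$. By Lemma 2, a phase that ends satisfies $\kappa\ge\max\{1,2(b-\varphi)\}\ge b-\varphi+1$. So at most $1+\log\frac{b+1}{b-\varphi+1}$ phases end, and at most one more is started. Lemma 4 bounds the number of mistakes in each.

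If the final stage is reached, then $\kappa<1$, and (2) gives $D=\delta(f)$. The labeling is constant on each component of $H-D$, so there is at most one further mistake in each component that meets $Q$. By (1), there are at most $d$ such components.

The running time follows from Lemma 1 and the bound on the number of iterations of step 1. □

### 3.3 Unknown Parameters and More Labels

Two standard reductions now give the main result.

**Theorem 3.** There is a deterministic algorithm, given only $H$ and $K$, that runs in time polynomial in $n$ and $|K|$ and has the following guarantee. For every labeling $f:V\to K$, every sequence of vertices, and every integer $b\ge\varphi=|\delta(f)|$, its number of mistakes is

$$O\left(p_Q(b)\cdot\log n\cdot\Big(1+\log\frac{b+1}{b-\varphi+1}\Big)\right),$$

with an absolute constant. In particular, this number is both

$$O\big(p_Q(\varphi)\log n\log(\varphi+2)\big)\qquad\text{and}\qquad O\big(p_Q(2\varphi)\log n\big).$$

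*Proof.* If $b>n$, then $p_Q(b)=|Q|$ and the bound is trivial. So assume $b\le n$.

For two labels, run a copy of Path Majority for every pair $(b,d)\in\{0,\dots,n\}\times\{1,\dots,n\}$. Each copy is well defined and runs in polynomial time, whether or not (1) holds for it. Combine the copies by the deterministic Weighted Majority algorithm [15]. Given $t$ predictors, one of which makes $m$ mistakes, that algorithm makes at most $3(m+\log t)$ mistakes. Applying Theorem 2 to the copy $(b,p_Q(b))$ proves the bound.

For more labels we use an output code [7]. Identify $K$ with a subset of $\{0,1\}^r$, where $r=\lceil\log|K|\rceil$. For each $z\in\{0,1\}^r$, run the binary algorithm on the labeling $f_z(v)=(-1)^{z\cdot f(v)}$. Since $\delta(f_z)\subseteq\delta(f)$ and the bound is nondecreasing in $\varphi$, each run satisfies the bound.

Predict a label $y$ for which $(-1)^{z\cdot y}$ agrees with the largest number of binary predictions. Two different labels give different values for exactly half of the vectors $z$. So whenever our prediction is wrong, at least a quarter of the binary predictions are wrong. The number of mistakes is therefore at most four times the binary bound. □

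Combining Theorems 1 and 3 for the hypergraph $H_G$ gives the following.

**Corollary 1.** For every graph $G$ and every $b$,

$$\tfrac12\,p(b)\le\mathrm{OPT}(b)\le O\big(p(b)\log n\log(b+2)\big).$$

A single deterministic polynomial-time algorithm makes $O(\mathrm{OPT}(b)\log n\log(b+2))$ mistakes on every labeling with $\mathrm{FrontierSize}(f)\le b$, simultaneously for all $b$.

We now compare this with the earlier bounds. Suppose that $G$ has $c$ components, and delete a set $Y$ of hyperedges from $H_G$. Each resulting component either is a component of $G$, or contains a vertex $v$ with a neighbor outside it. In the second case $N[v]\in Y$. Thus $p(b)\le b+c\le b+\alpha$, and Theorem 3 is never worse than the bound for Majority by more than a factor of $O(\log n)$.

It can be much better. On the graph of Example 1, with frontier size at most $2q$, Theorem 3 gives $O(\log^2n)$ mistakes. The earlier guarantees are all $\Omega(\sqrt n)$:

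- Majority predicts $1$ when no neighbor is labeled. On the constant labeling $-1$, it errs on all $q$ unmarked vertices if they are presented first.
- A labeling that changes once has frontier size $2q$.
- The same labeling has cut size $q^2$. This budget allows $\lfloor q/2\rfloor$ left vertices of the first clique to be labeled arbitrarily, so every guarantee in terms of the cut size alone is $\Omega(q)$.
- Its expected cut size in a uniform spanning tree is at least $q/3$. This is because all degrees are at most $3q$, so every edge has effective resistance at least $1/(3q)$.

The factor $\log n$ in Theorem 3 cannot be removed. When $G$ is a path we have $p(4)\le5$, while binary search for a single change of label shows that $\mathrm{OPT}(2)=\Omega(\log n)$.

Theorems 1 and 3 also give a polylogarithmic ratio for other measures. Taking $H=G$ gives the cut size. Another measure is the least number of vertices whose removal leaves no edge between different labels. For this measure, let $H$ have vertex set $V(G)\cup E(G)$, and for each $v\in V(G)$ a hyperedge consisting of $v$ and its incident edges. The measure is the minimum of $|\delta(f')|$ over all extensions $f'$ of $f$ to the vertices of $H$, and both theorems apply with $Q\subseteq V(G)$.

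## 4 Conclusion

We showed that the number of pieces into which $b$ deletions can break a hypergraph determines its online mistake bound up to two logarithmic factors. One polynomial-time algorithm attains this bound for all budgets at once, without computing the number of pieces. This gives a nearly optimal algorithm for the frontier size on every graph.

We did not try to optimize the constants or the running time. Theorem 3 removes the factor $\log(b+2)$ when the budget is doubled, and we do not know whether it can be removed for the exact budget. We also leave open the case of directed cuts, since Lemmas 2 and 3 rely on traversing paths in both directions.
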